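# Short Proofs of Optimality and Convergence for Stochastic Scheduling in Multiuser OFDM Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—Wang and Giannakis showed that greedy water-filling maximizes weighted average rates in an OFDM downlink, and that a constant-stepsize dual recursion learns the utility-optimal multipliers on-line. This paper gives short proofs of both theorems. The fading is stationary and ergodic, with a continuous distribution function and finite ergodic rates. The utility is concave and increasing, and the rate requirements are strictly feasible. As in the original analysis, the power price has a positive floor and the auxiliary rates are bounded. Convergence follows from one pathwise inequality, whose only probabilistic input is Birkhoff's ergodic theorem. Uniqueness and convergence of the allocation itself require that ties between users have probability zero; its convergence also uses either unique multipliers or positive rate requirements.**

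***Index Terms*—convex duality, ergodic theorem, OFDM, resource allocation, stochastic subgradient method.**

## I. Introduction

An access point using orthogonal frequency division multiplexing (OFDM) must decide, in every slot, which user receives each subcarrier and at what power. Wang and Giannakis [1] proved two theorems about this decision. The first says that water-filling, followed by a winner-takes-all assignment, maximizes any weighted sum of average rates; see also [2]. The second and harder one says that the multipliers for utility maximization can be learned without knowing the fading law. It assumes no mixing or Markov property, and it concerns the iterates themselves at all large times.

The proof in [1] compares the random recursion with an averaged one. It verifies five regularity conditions, two of them stochastic Lipschitz conditions, and then invokes the locking and hovering theorems of [3]. The verification is delicate because the update jumps whenever a subcarrier changes hands. Related analyses use stronger randomness assumptions. Time averages are treated for independent states in [4], [5], and under mixing or forgetting conditions in [6], [7]. The closest in method is that of Huang and Neely [8], who study the drift of the distance to the optimal multiplier for finite-state independent or Markov channels. General averaging theory [9] allows more dependence, but needs a separate stability argument to reach all large times.

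The present proof works with the per-slot dual function, which is convex even though the update jumps. Convexity bounds the drift of any distant iterate by a slope measured on one small compact shell around the optimum. An ergodic lemma shows that no slowly moving path on this shell can avoid a positive average slope. Summing the drift since the last visit to the inside of the shell finishes the proof. There is no averaged recursion, no continuity condition on the update, and no separate stability argument. The two restrictions that make the recursion well defined, a price floor and bounded auxiliary rates, are discussed in Section IV-B.

Several ingredients are borrowed. The distance drift is as in [8], and the supremum over past times is Loynes' device [10]. The last step of the ergodic lemma is the easy half of Kingman's theorem [11]. Bounding the spent power by the growth of its price is the virtual-queue argument of [12], and path-length terms are familiar from online optimization [13]. The contribution is their combination into a direct proof.

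Section II gives the model, Section III treats weighted rates, and Section IV treats utility-based scheduling. Section V concludes. All proofs are in the Appendix, and none uses a result of [1].

## II. Modeling Preliminaries

There are $J$ users and $K$ subcarriers. In slot $n$ the scheduler observes the gains $\gamma[n]=\{\gamma_{j,k}[n]\}$. The following conditions hold throughout.

oc-1) The process $\gamma[n]$ is stationary and ergodic. Without loss of generality, it is indexed by all integers.

oc-2) The cumulative distribution function (cdf) of $\gamma$ is continuous, and $\mathbb E\log(1+\gamma_{j,k})<\infty$ for all $j,k$.

The moment condition only says that the ergodic rates are finite, which is implicit in [1]. Continuity means that no $\gamma_{j,k}$ has an atom; in particular, $\gamma_{j,k}>0$ almost surely (a.s.).

An *allocation* $x=(\alpha,p)$ consists of time fractions $\alpha_{j,k}\ge0$ with $\sum_j\alpha_{j,k}\le1$, and powers $p_{j,k}\ge0$. We set $\alpha_{j,k}=0$ whenever $p_{j,k}=0$, which changes no rate. The total power and the user rates are

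$$P(x)=\sum_{j,k}p_{j,k},\qquad r_j(x,\gamma)=\sum_k\alpha_{j,k}\log_2\Big(1+\frac{\gamma_{j,k}p_{j,k}}{\alpha_{j,k}}\Big),\tag{1}$$

where terms with $\alpha_{j,k}=0$ vanish. Since $1+\gamma q\le(1+\gamma)e^q$,

$$\sum_j r_j\le a(\gamma)+\frac{P}{\ln2},\qquad a(\gamma):=\sum_{j,k}\log_2(1+\gamma_{j,k}).\tag{2}$$

A *policy* is a measurable map $\gamma\mapsto x(\gamma)$. It is *feasible* if $\mathbb EP\le\check P$, where $\check P>0$ is the power budget. The rate region $\mathcal C$ consists of the nonnegative vectors dominated by $\mathbb Er$ for some feasible policy. It is bounded by (2). Let $c_j:=\sup_{r\in\mathcal C}r_j$.

*Notation:* Vector inequalities, including strict ones, hold in every coordinate. Norms are Euclidean, and $\Pi_Z$ is the nearest-point projection onto a closed convex set $Z$.

Besides elementary convex analysis [14], we use Birkhoff's theorem [15] in the following form. If $\xi_t$ is a fixed integrable function of the channel process shifted by $t$, then its averages over $N$ consecutive slots, forward or backward from $0$, converge to $\mathbb E\xi_0$ a.s. and in $L^1$. In particular, $\xi_{-N}/N\to0$ a.s.

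## III. Optimal Resource Allocation

Given weights $w\ge0$ with $w\ne0$, consider

$$\max\ w^T\mathbb Er\quad\text{over feasible policies.}\tag{3}$$

For prices $z=(\lambda,\mu)$ with $\lambda>0$ and $\mu\in\mathbb R^J$, define

$$\begin{aligned}q_{j,k}&=\Big[\frac{\mu_j}{\lambda\ln2}-\frac1{\gamma_{j,k}}\Big]^+,\qquad \varphi_{j,k}=\mu_j\log_2(1+\gamma_{j,k}q_{j,k})-\lambda q_{j,k},\\ \Phi(z,\gamma)&=\sum_k\max_j\varphi_{j,k},\qquad \bar\Phi(z)=\mathbb E\,\Phi(z,\gamma).\end{aligned}\tag{4}$$

An allocation is *greedy at $z$* if it gives each subcarrier $k$ entirely to one user maximizing $\varphi_{j,k}$, with power $q_{j,k}$. The subcarrier is idle when this maximum is zero. This is the rule of [1]. A *tie* occurs when two users attain the same positive maximum.

*Lemma 1:* Every allocation satisfies

$$\mu^Tr(x,\gamma)-\lambda P(x)\le\Phi(z,\gamma),\tag{5}$$

with equality for greedy allocations. The function $\Phi(\cdot,\gamma)$ is convex and positively homogeneous, and each greedy allocation supplies a subgradient $(-P,r)$. If there is no tie, only the greedy allocation attains equality, and $\Phi(\cdot,\gamma)$ is differentiable at $z$.

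*Proof:* See Appendix A. ∎

Statements about *the* optimal allocation require the following condition.

(NT) For each fixed $z$, ties have probability zero.

This is the property drawn from continuity of the cdf in [1, App. B]. Since $\varphi_{j,k}$ is strictly increasing in $\gamma_{j,k}$ where it is positive, (NT) holds if the users fade independently, or if each pair $(\gamma_{i,k},\gamma_{j,k})$, $i\ne j$, has a joint density. Continuity alone does not suffice: two users with identical gains and equal weights are interchangeable, and the optimum is then not unique.

*Theorem 1:* There are a price $\lambda^*>0$ and a policy, greedy at $(\lambda^*,w)$, with $\mathbb EP=\check P$. Every such policy solves (3), and the optimal value is $\lambda^*\check P+\bar\Phi(\lambda^*,w)$. Under (NT), the optimal policy is a.s. unique. Moreover, the average greedy power is then continuous and nonincreasing in $\lambda$, so $\lambda^*$ can be found by bisection.

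*Proof:* See Appendix B. ∎

## IV. Utility-Based Scheduling

For minimum rates $\check r\ge0$, consider

$$\max\ U(r)\quad\text{s. to}\quad r\ge\check r,\ \ r\in\mathcal C.\tag{6}$$

(A1) The utility $U$ is concave, nondecreasing and upper semicontinuous on $\{r\ge\check r\}$. It is finite on $\{r>\check r\}$, where $r<r'$ implies $U(r)<U(r')$. Some point of $\mathcal C$ exceeds $\check r$.

This covers the concave increasing utilities with $\check r\in\operatorname{int}\mathcal C$ considered in [1]. It also covers the logarithmic utility with $\check r=0$. Differentiability is not assumed.

### A. Optimal Multipliers

Fix any vector $\hat r>c$, and define

$$V(\mu)=\max_{\check r\le\bar r\le\hat r}\ \{U(\bar r)-\mu^T\bar r\},\tag{7}$$

$$f(z,\gamma)=V(\mu)+\lambda\check P+\Phi(z,\gamma),\qquad D(z)=\mathbb Ef(z,\gamma).\tag{8}$$

Thus $D$ is the dual function of (6). Let $Z^*$ be its set of minimizers over $\lambda>0$, $\mu\in\mathbb R^J$.

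*Proposition 1:* Under (A1), $Z^*$ is nonempty, convex and compact, and its points have $\lambda>0$ and $\mu\ge0$. It is unchanged if the cap $\hat r$ is removed from (7). If (NT) also holds, the policy greedy at any $z^*\in Z^*$ is the a.s. unique optimal policy $x^*$ for (6).

*Proof:* See Appendix C. ∎

The statement in [1] presumes that $Z^*$ is a single point. This can fail when $U$ has a kink, so we work with the distance $\rho(z)$ from $z$ to $Z^*$.

### B. On-Line Scheduling

Let $Z=[\lambda_{\min},\infty)\times M$ contain $Z^*$, where $\lambda_{\min}>0$ and $M$ is closed and convex. In slot $n$, choose an allocation $x[n]$ greedy at $z[n]$ for the channel $\gamma[n]$, with power $P[n]$ and rates $r[n]$. Choose also a maximizer $\bar r[n]$ of (7) at $\mu[n]$. Any measurable choices are allowed. With stepsize $\beta>0$, update

$$z[n+1]=\Pi_Z\big(z[n]+\beta g[n]\big),\qquad g[n]=\big(P[n]-\check P,\ \bar r[n]-r[n]\big).\tag{9}$$

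For $M=\mathbb R^J$, this is recursion (25) of [1] with two restrictions made explicit. The floor $\lambda_{\min}$ is imposed in [1, App. D]. Boundedness of $\bar r[n]$ is taken for granted there in checking condition (C2). If the uncapped maximizers are bounded on $M$, a large $\hat r$ never acts.

Some such restrictions are necessary. Under independent Rayleigh fading, a run of deep fades can make $\lambda$ negative, and one strong channel can make $\mu_j$ negative. Both events have positive probability, and after either one the unrestricted update is undefined. No upper bound is imposed on the multipliers.

The probabilistic content of the proof is isolated in the next lemma. Let $S$ be a compact subset of a Euclidean space, and let $s_t(v)=s(v,\gamma[t])$ for $v\in S$. For $L>0$ and $m<n$, define

$$F_{m,n}=\min_{v_m,\dots,v_{n-1}\in S}\Big\{\sum_{t=m}^{n-1}s_t(v_t)+L\sum_{t=m}^{n-2}\|v_{t+1}-v_t\|\Big\},\tag{10}$$

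and put $F_{n,n}=0$. This is the least cost of a path that knows all the channels in advance, but pays $L$ per unit of distance traveled.

*Lemma 2:* Suppose that $|s_t|$ and the Lipschitz constant of $s_t$ are at most $\ell_t=\ell(\gamma[t])$, where $\mathbb E\ell<\infty$. Suppose also that $\mathbb Es_0(v)>0$ for every $v\in S$. Then there are constants $L,\kappa>0$ such that

$$\liminf_{N\to\infty}F_{-N,0}/N\ge2\kappa\quad\text{a.s.}$$

*Proof:* See Appendix D. ∎

*Theorem 2:* Assume (A1), and let $z[n]$ follow (9).

(a) For each $\epsilon>0$ there are constants $b,\kappa>0$ and a stationary sequence of a.s. finite random variables $Y_n$, none depending on $\beta$ or $z[0]$, such that a.s.

$$\rho(z[n])\le2\max\{\epsilon,\ \rho(z[0])-\kappa\beta n\}+\beta Y_n\tag{11}$$

for all $\beta\le b$, $z[0]\in Z$ and $n\ge0$. Consequently, from any initial point and for every $\epsilon>0$,

$$\lim_{\beta\to0}\ \limsup_{n\to\infty}\ \Pr\{\rho(z[n])>\epsilon\}=0.\tag{12}$$

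(b) Assume also (NT), and that either $Z^*$ is a single point or $\check r>0$. Then, for every $\eta>0$,

$$\lim_{\beta\to0}\ \limsup_{n\to\infty}\ \Pr\{\|x[n]-x^*(\gamma[n])\|>\eta\}=0.\tag{13}$$

*Proof:* See Appendix E. ∎

When $Z^*=\{z^*\}$, (12) and (13) are the two assertions of [1, Th. 2]. The bound (11) adds that the initial condition is forgotten within $\rho(z[0])/(\kappa\beta)$ slots, however slowly the channel mixes.

## V. Conclusion

Optimality of greedy water-filling follows from the pointwise inequality (5) and a one-dimensional convex minimization. Convergence of the on-line scheduler (9) follows from a drift inequality summed over a single excursion, together with Birkhoff's theorem. The argument gives no rate of decay in (12); such a rate would require information about the tail of $Y_0$.

## Appendix: Proofs

### A. Proof of Lemma 1

The function $q\mapsto\mu_j\log_2(1+\gamma_{j,k}q)-\lambda q$ has the unique maximizer $q_{j,k}$ on $q\ge0$. Hence the $(j,k)$ term on the left of (5) is at most $\alpha_{j,k}\varphi_{j,k}$, with equality exactly when $p_{j,k}=\alpha_{j,k}q_{j,k}$. This includes the case $\alpha_{j,k}=0$. Since $\varphi_{j,k}\ge0$, we also have $\sum_j\alpha_{j,k}\varphi_{j,k}\le\max_j\varphi_{j,k}$. This proves (5) and the claims about equality.

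Thus $\Phi$ is a maximum of linear functions of $z$, which gives convexity, homogeneity and the subgradients. Each $\varphi_{j,k}$ is continuously differentiable in $z$, with derivatives $-q_{j,k}$ in $\lambda$ and $\log_2(1+\gamma_{j,k}q_{j,k})$ in $\mu_j$. These vanish where $\varphi_{j,k}=0$. So $\max_j\varphi_{j,k}$ is differentiable unless there is a tie. ∎

We record two consequences. First, greedy allocations satisfy

$$P\le K\|\mu\|/(\lambda\ln2).\tag{14}$$

Together with (2), this shows that $\bar\Phi$ is finite and that one-sided derivatives pass under the expectation. Under (NT), $\bar\Phi$ is therefore differentiable, with gradient $(-\mathbb EP,\mathbb Er)$ at the greedy policy.

Second, $\bar\Phi(z)\ge\mu_j\mathbb E\log_2(1+\gamma_{j,1}q)-\lambda q$ for every $q\ge0$. Taking $q$ large shows that

$$\bar\Phi(z)\to\infty\quad\text{as }z\to(0,\mu'),\ \text{ if some }\mu'_j>0.\tag{15}$$

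### B. Proof of Theorem 1

The convex function $\lambda\check P+\bar\Phi(\lambda,w)$ tends to infinity at both ends of $(0,\infty)$, by (15) and $\bar\Phi\ge0$. Let $\lambda^*$ be a minimizer.

Let $P^-(\gamma)$ and $P^+(\gamma)$ be the least and greatest powers among the allocations greedy at $(\lambda^*,w)$. The right and left derivatives of $\Phi$ in $\lambda$ are $-P^-$ and $-P^+$. Minimality thus gives $\mathbb EP^-\le\check P\le\mathbb EP^+$.

Use a greedy allocation of power $P^+$ when $\gamma_{1,1}\le\tau$, and one of power $P^-$ otherwise. Since $\gamma_{1,1}$ has no atoms, the average power moves continuously from $\mathbb EP^-$ to $\mathbb EP^+$ as $\tau$ runs through $[0,\infty]$. Some $\tau$ gives exactly $\check P$.

By (5), every feasible policy satisfies

$$w^T\mathbb Er\le\bar\Phi(\lambda^*,w)+\lambda^*\mathbb EP\le\bar\Phi(\lambda^*,w)+\lambda^*\check P.$$

Equality holds for a greedy policy with $\mathbb EP=\check P$. Any optimal policy must therefore attain equality in (5) a.s., and under (NT) this determines it. Finally, under (NT) the average greedy power is minus the derivative of a differentiable convex function. It is thus continuous and nonincreasing. ∎

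### C. Proof of Proposition 1

*Boundedness.* Take a feasible policy whose average rates exceed $\check r$, and scale $(\alpha,p)$ down slightly. This scales rates and power by the same factor. For some $\delta>0$, the new policy has power at most $\check P-\delta$, and its rates $r^\circ$ satisfy $\check r<r^\circ-\delta\mathbf1$ and $r^\circ+\delta\mathbf1\le\hat r$. Use this policy in (5), and use $\bar r_j=r_j^\circ-\delta\operatorname{sgn}\mu_j$ in (7). This gives

$$D(z)\ge U(r^\circ-\delta\mathbf1)+\delta\Big(\lambda+\sum_j|\mu_j|\Big).$$

*Attainment.* Choose $r'$ with $c<r'<\hat r$, and a supergradient $\mu'$ of $U$ at $r'$. Then $\mu'\ge0$, $\mu'\ne0$ and $V(\mu')=U(r')-\mu'^Tr'$. Theorem 1 supplies $\lambda'$ with $\lambda'\check P+\bar\Phi(\lambda',\mu')\le\mu'^Tr'$. Hence $D(\lambda',\mu')\le U(r')<U(\hat r)$.

On the other hand, suppose that $z\to(0,\mu)$. If some $\mu_j>0$, then $D(z)\to\infty$ by (15). Otherwise $\liminf D(z)\ge V(\mu)\ge U(\hat r)$. The set $\{D\le U(r')\}$ is thus a nonempty compact subset of $\{\lambda>0\}$. So is $Z^*$, which is convex because $D$ is.

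*Removing the cap.* The subgradients of $V$ are the negatives of the maximizers in (7), and subdifferentials add [14, Ths. 23.5 and 23.8]. Therefore $z\in Z^*$ if and only if

$$(-\check P,\bar r)\in\partial\bar\Phi(z)\quad\text{for some maximizer }\bar r\text{ of (7)}.\tag{16}$$

The same criterion holds without the cap. By homogeneity, such a subgradient satisfies $\tilde\mu^T\bar r\le\tilde\lambda\check P+\bar\Phi(\tilde\lambda,\tilde\mu)$ for all $\tilde\lambda>0$ and all $\tilde\mu$. Taking $\tilde\mu$ to be a coordinate vector and applying Theorem 1 gives $\bar r\le c<\hat r$. By concavity, such a point maximizes (7) with the cap exactly when it does so without the cap. So $Z^*$ does not depend on the cap. Existence of an uncapped maximizer forces $\mu\ge0$.

*Optimality.* Under (NT), (16) says that the policy greedy at $z^*$ has power $\check P$ and rates $\bar r\ge\check r$. Substitution in (8) gives $D(z^*)=U(\bar r)$. Any feasible policy with $\mathbb Er\ge\check r$ satisfies

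$$U(\mathbb Er)\le V(\mu^*)+\mu^{*T}\mathbb Er\le D(z^*)$$

by (5). The greedy policy is therefore optimal. Any other optimal policy attains equality in (5) a.s., and so coincides with it. ∎

### D. Proof of Lemma 2

Constant paths pay nothing for travel, so $|F_{m,n}|\le\sum_{t=m}^{n-1}\ell_t$.

Let $H_T=\min_{v\in S}\sum_{t=0}^{T-1}s_t(v)$ and $\sigma=\min_{v\in S}\mathbb Es_0(v)>0$. Take a finite $\eta$-net $S'$ of $S$, with $\eta\,\mathbb E\ell<\sigma$. Then

$$\frac{H_T}T\ge\min_{v\in S'}\frac1T\sum_{t=0}^{T-1}s_t(v)-\frac\eta T\sum_{t=0}^{T-1}\ell_t.$$

By Birkhoff's theorem, the right side converges in $L^1$ to a positive constant. Fix $T$ with $\mathbb EH_T>0$.

Freezing a path at its initial point raises $\sum_{t=0}^{T-1}s_t(v_t)$ by at most $\sum_{t=0}^{T-1}\ell_t$ times the length of the path. Hence $F_{0,T}=H_T$ whenever $L\ge\sum_{t=0}^{T-1}\ell_t$. By dominated convergence, we can fix $L$ so that $2\kappa:=\mathbb EF_{0,T}/T>0$.

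Cutting a path into pieces only discards travel costs. For $N\ge2T$, cut the slots $-N,\dots,-1$ into blocks of length $T$ and two shorter end pieces. Averaging over the $T$ possible alignments gives

$$F_{-N,0}\ge\frac1T\sum_{t=-N}^{-T}F_{t,t+T}-\sum_{i=0}^{T-1}(\ell_{-N+i}+\ell_{-1-i}).$$

After division by $N$, the right side tends to $2\kappa$ a.s., again by Birkhoff's theorem. ∎

### E. Proof of Theorem 2

Fix $\epsilon>0$. Write $\rho_t=\rho(z[t])$ and $G_t=\|g[t]\|$.

*Step 1: Size of the update.* By Lemma 1 and (7), $-g[t]$ is a subgradient of $f(\cdot,\gamma[t])$ at $z[t]$. By (14), $\lambda\ge\lambda_{\min}$ and compactness of $Z^*$, there is a constant $B$ with $5P[t]\le B\max\{\rho_t,\epsilon\}$. Put

$$A_t=2\big(\check P+\|\hat r\|+a(\gamma[t])\big)+B\epsilon,$$

which is integrable. Then (2) and the $\lambda$-coordinate of (9) give, respectively,

$$G_t\le\max\{A_t,\,5P[t]\},\qquad \beta P[t]\le\lambda[t+1]-\lambda[t]+\beta\check P.\tag{17}$$

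In particular, $G_t\le A_t$ when $\rho_t\le\epsilon$. This bound applies at every point of $\{z\in Z:\rho(z)\le\epsilon\}$, so $f(\cdot,\gamma[t])$ is $A_t$-Lipschitz on that set.

*Step 2: Drift.* On the compact shell $S=\{v\in Z:\rho(v)=\epsilon\}$, define the slope

$$s_t(v)=\frac{f(v,\gamma[t])-f(\Pi_{Z^*}v,\gamma[t])}{\epsilon}.$$

Its mean is $(D(v)-\min D)/\epsilon>0$. Lemma 2 applies with $\ell_t=(1+2/\epsilon)A_t$, and supplies $L$ and $\kappa$.

Suppose that $\rho_t\ge\epsilon$. Write $z[t]=y+\rho_tu$, where $y=\Pi_{Z^*}z[t]$ and $\|u\|=1$. Put $v_t=y+\epsilon u\in S$. The subgradient inequality, followed by convexity along the segment from $y$ to $z[t]$, gives

$$-g[t]^Tu\ge\frac{f(z[t],\gamma[t])-f(y,\gamma[t])}{\rho_t}\ge s_t(v_t).$$

Since $y\in Z$, we have $\rho_{t+1}\le\|\rho_tu+\beta g[t]\|$. This norm exceeds $\rho_t+\beta g[t]^Tu$ by at most $2\beta G_t$, by the triangle inequality. The excess is also at most $\beta^2G_t^2/(2\rho_t)$, since $d\le(d^2+\rho_t^2)/(2\rho_t)$ for every $d$. Therefore

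$$\rho_{t+1}\le\rho_t-\beta s_t(v_t)+\beta G_t\min\{2,\ \beta G_t/\rho_t\}.\tag{18}$$

*Step 3: Summing over the last excursion.* Given $n$, let $m$ be the least index in $\{0,\dots,n\}$ such that $\rho_t\ge\epsilon$ for all $m\le t<n$. For these $t$, the point $v_t$ is the projection of $z[t]$ onto the convex set $\{\rho\le\epsilon\}$. Projections are nonexpansive, so $\|v_{t+1}-v_t\|\le\beta G_t$ for $m\le t<n-1$. Summing (18) and using (10) yields

$$\rho_n\le\rho_m-\beta F_{m,n}+\beta\sum_{t=m}^{n-1}G_t\big(\min\{2,\ \beta G_t/\rho_t\}+L\beta\big).\tag{19}$$

Let $C=5(B+L)$. If $G_t>A_t$, then $G_t\le5P[t]\le B\rho_t$, so the summand is at most $C\beta P[t]$. Otherwise it is at most $A_t(\min\{2,\beta A_t/\epsilon\}+L\beta)$. Add these two nonnegative bounds and use (17). For $\beta\le b$, every summand is then at most $h_t+C(\lambda[t+1]-\lambda[t])$, where

$$h_t=A_t\big(\min\{2,\ bA_t/\epsilon\}+Lb\big)+Cb\check P.$$

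By dominated convergence, we can fix $b\le1/(2C)$ with $\mathbb Eh_0<\kappa$.

The price increments telescope to at most $\lambda[n]\le\rho_n+\Lambda$, where $\Lambda=\max_{Z^*}\lambda$. Moving $\beta C\rho_n\le\rho_n/2$ to the left of (19) gives

$$\frac{\rho_n}2\le\rho_m-\kappa\beta(n-m)+\beta\Big(C\Lambda+\sum_{t=m}^{n-1}(h_t+\kappa)-F_{m,n}\Big).$$

Either $m=0$, or $\rho_{m-1}<\epsilon$ and hence $\rho_m\le\epsilon+\beta A_{m-1}$. In both cases (11) follows, with

$$Y_n=2\sup_{-\infty<i\le n}\Big\{A_{i-1}+C\Lambda+\sum_{t=i}^{n-1}(h_t+\kappa)-F_{i,n}\Big\}.$$

This sequence is stationary, and depends on neither $\beta$ nor $z[0]$. By Birkhoff's theorem and Lemma 2, the expression in braces, divided by $n-i$, has upper limit at most $\mathbb Eh_0+\kappa-2\kappa<0$ as $i\to-\infty$. So $Y_n$ is a.s. finite.

For $n\ge\rho_0/(\kappa\beta)$, (11) gives

$$\Pr\{\rho_n>3\epsilon\}\le\Pr\{Y_0>\epsilon/\beta\},$$

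which tends to zero with $\beta$. Since $\epsilon$ was arbitrary, part (a) follows.

*Step 4: The allocation.* Greedy allocations depend on $z$ only through $\nu=\mu/\lambda$. This ratio has a single value $\nu^*$ on $Z^*$. That is clear if $Z^*$ is a point. If $\check r>0$, the unique policy $x^*$ serves each user $j$ with positive probability, and the power $\nu_j/\ln2-1/\gamma_{j,k}$ that it uses determines $\nu_j$.

Almost surely, $\gamma$ has no tie at $\nu^*$, and $\nu_j^*\gamma_{j,k}\ne\ln2$ for all $j,k$. For such $\gamma$, the subcarrier assignment is constant near $\nu^*$ and the powers are continuous in $\nu$. Let $\Delta_\epsilon(\gamma)$ be the supremum of $\|x-x^*(\gamma)\|$ over allocations $x$ greedy at some $z\in Z$ with $\rho(z)\le\epsilon$. Then $\Delta_\epsilon\to0$ a.s. as $\epsilon\to0$. By stationarity,

$$\Pr\{\|x[n]-x^*(\gamma[n])\|>\eta\}\le\Pr\{\rho_n>\epsilon\}+\Pr\{\Delta_\epsilon(\gamma)>\eta\}.$$

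Apply (12), and then let $\epsilon\to0$, to obtain (13). ∎

## References

[1] X. Wang and G. B. Giannakis, "Resource allocation for wireless multiuser OFDM networks," *IEEE Trans. Inf. Theory*, vol. 57, no. 7, 2011.

[2] I. Wong and B. Evans, "Optimal downlink OFDMA resource allocation with linear complexity to maximize ergodic rates," *IEEE Trans. Wireless Commun.*, vol. 7, no. 3, pp. 962–971, 2008.

[3] V. Solo and X. Kong, *Adaptive Signal Processing Algorithms: Stability and Performance*. Prentice-Hall, 1995.

[4] A. Ribeiro, "Ergodic stochastic optimization algorithms for wireless communication and networking," *IEEE Trans. Signal Process.*, vol. 58, no. 12, pp. 6369–6386, 2010.

[5] A. S. Bedi and K. Rajawat, "Network resource allocation via stochastic subgradient descent: Convergence rate," arXiv:1702.08054.

[6] J. C. Duchi, A. Agarwal, M. Johansson, and M. I. Jordan, "Ergodic mirror descent," arXiv:1105.4681.

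[7] G. Fort, A. Juditsky, and J. Liang, "Stochastic mirror descent under dependent observations," arXiv:2610.41251.

[8] L. Huang and M. J. Neely, "Delay reduction via Lagrange multipliers in stochastic network optimization," arXiv:0904.3795.

[9] H. J. Kushner and G. Yin, *Stochastic Approximation and Recursive Algorithms and Applications*, 2nd ed. Springer, 2003.

[10] R. M. Loynes, "The stability of a queue with non-independent inter-arrival and service times," *Proc. Cambridge Philos. Soc.*, vol. 58, pp. 497–520, 1962.

[11] J. F. C. Kingman, "The ergodic theory of subadditive stochastic processes," *J. Roy. Statist. Soc. B*, vol. 30, pp. 499–510, 1968.

[12] M. J. Neely, "Energy optimal control for time-varying wireless networks," *IEEE Trans. Inf. Theory*, vol. 52, no. 7, pp. 2915–2934, 2006.

[13] M. Zinkevich, "Online convex programming and generalized infinitesimal gradient ascent," in *Proc. Int. Conf. Machine Learning*, 2003.

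[14] R. T. Rockafellar, *Convex Analysis*. Princeton Univ. Press, 1970.

[15] R. Durrett, *Probability: Theory and Examples*, 5th ed. Cambridge Univ. Press, 2019.
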